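# When Power Cannot Be Gained: Lower Bounds for Conditional Independence Tests under an Exact Short Expansion of Conditional Mutual Information

Claude

*Autonomous unpublished manuscript*

## Abstract

The $SECMI$ test of conditional independence keeps only the first two orders of the Möbius expansion of conditional mutual information ($CMI$). We ask how much any test can gain when every discarded term is exactly zero under the alternative. Let $X,Y$ be binary, let $Z$ have $m\ge2$ coordinates with $b$ values each, and put $K=b^m$. Tests must control the type I error under all conditionally independent laws.

For $b\ge2^{17}$, large $K$ and small $\varepsilon$, we prove that detecting $CMI\ge\varepsilon$ under this assumption requires $\Omega(\min\{K^{7/8}/\varepsilon,\,K^{6/7}/\varepsilon^{8/7}\})$ observations. This matches the known upper bound for unrestricted alternatives up to logarithmic factors, and up to a constant when $\varepsilon$ is fixed. For $b\ge6$ the bound holds with $\lfloor b/2\rfloor^m$ in place of $K$. For $b\ge20$ and $m\ge3$, $\Omega(\lfloor b/2\rfloor^{6m/7}/(m^2\varepsilon))$ observations are needed even if the higher-order interactions involving only one of $X,Y$ vanish too. We also give a binary alternative with $SECMI=CMI>0$ against which the power of the permutation $SECMI$ test tends to zero.

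**Keywords:** conditional independence tests, interaction information, Möbius representation, minimax lower bounds, secret sharing

## 1. Introduction

We study tests of $X\perp Y\mid Z$ when the conditioning vector $Z=(Z_1,\dots,Z_m)$ is long. Its number $K$ of possible values grows exponentially in $m$, so the classical test based on $CMI$ soon loses its power. Kubkowski et al. (2021) proposed to truncate the Möbius expansion of $CMI$. The resulting statistic, $SECMI$, conditions on one $Z_i$ at a time and is calibrated by permuting $X$ within the strata of $Z$. They observe that $SECMI=CMI$ when the higher-order interaction informations vanish, and they recommend the test when such interactions are not expected. They leave open how to balance the order of the expansion against the size of the conditioning set.

The unrestricted problem is well understood. For binary $X,Y$ and a fixed separation, Canonne et al. (2018) showed that $\Theta(K^{6/7})$ observations are necessary and sufficient. Seyfried et al. (2025) treated separation measured by $CMI$. The hard instances in these works are not required to satisfy the $2^m-m-1$ nonlinear equations that make the short expansion exact. Hardness arguments based on the absence of repeated strata (see Kim et al. 2022) apply to very simple alternatives, but they stop working once the sample size exceeds $\sqrt K$. This leaves room for a large gain from an exact expansion.

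We show that the gain is at most a constant factor when the separation is small and fixed and each $Z_i$ has a sufficiently large, fixed number of values. Our hard alternatives satisfy
$$I(X;Y\mid Z_S)=\mathrm{const}\cdot\mathbf 1\{1\in S\}\qquad\text{for all }S\subseteq\{1,\dots,m\}.\tag{1}$$
Their expansion therefore has a single nonzero term, as in the collider model P3 of Kubkowski et al. (2021). Even so, detecting them takes order $K^{6/7}$ observations.

It is known that interaction information can vanish through cancellation (Jakulin and Bratko, 2003). The closest construction is the camouflage of James and Crutchfield (2017). It cancels the higher-order terms of a parity distribution, using alphabets exponential in the number of variables.

Here we must cancel all the terms of a *random* hard instance over a *fixed* alphabet, and the cancelling part must not reveal the instance to the test. We do this with secret sharing. Schemes with a prescribed information profile were studied by Farràs et al. (2017), and we use schemes from random linear codes in the spirit of Chen et al. (2007). The device of matching three moments and hiding the fourth behind heavy strata is due to Canonne et al. (2018).

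Section 2 fixes notation and Section 3 states the lower bounds. Section 4 concerns the permutation test itself. Section 5 describes the construction and Section 6 concludes. The longer proofs are in the appendices.

## 2. Preliminaries

Throughout, $X,Y\in\{-1,1\}$, $Z\in[b]^m$ with $[b]=\{1,\dots,b\}$, and $K=b^m$. Information is measured in bits. The letters $c,C$ denote positive absolute constants that may change between occurrences.

For $T\subseteq[m]$, the interaction informations of McGill (1954) can be written as
$$II(X,Y,Z_T)=\sum_{S\subseteq T}(-1)^{|T\setminus S|}I(X;Y\mid Z_S),\qquad II(X,Z_T)=-\sum_{S\subseteq T}(-1)^{|T\setminus S|}H(X\mid Z_S),\tag{2}$$
where each $Z_i$, $i\in T$, is a separate argument. Then $CMI=I(X;Y\mid Z)=\sum_TII(X,Y,Z_T)$, and $SECMI$ is the part of this sum with $|T|\le1$.

We consider three nested classes of alternatives.

- $\mathcal P(\varepsilon)$ consists of all laws with $CMI\ge\varepsilon$.
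- $\mathcal S(\varepsilon)$ consists of the laws in $\mathcal P(\varepsilon)$ with $II(X,Y,Z_T)=0$ for all $|T|\ge2$.
- $\mathcal S^*(\varepsilon)$ consists of the laws in $\mathcal S(\varepsilon)$ with $II(X,Z_T)=II(Y,Z_T)=0$ for all $|T|\ge3$.

The null hypothesis $H_0$ contains every law with $X\perp Y\mid Z$. The law of $Z$ is unknown. The *sample complexity* $n^*(\mathcal C)$ is the least $n\ge1$ for which some test, possibly randomized, based on $n$ iid observations rejects with probability at most $1/3$ throughout $H_0$ and at least $2/3$ throughout $\mathcal C$.

We write a $2\times2$ probability table as
$$Q(\alpha,\beta,r)(x,y)=\tfrac14(1+\alpha x+\beta y+rxy)$$
and denote its mutual information by $\iota(\alpha,\beta,r)$. It is a product table exactly when $r=\alpha\beta$. Pinsker's inequality and the $\chi^2$ bound on Kullback–Leibler divergence give
$$\frac{(r-\alpha\beta)^2}{2}\le \iota(\alpha,\beta,r)\ln2\le\frac{(r-\alpha\beta)^2}{(1-\alpha^2)(1-\beta^2)}.\tag{3}$$

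## 3. Testing Conditional Independence When the Expansion Is Exact

### 3.1 The Unrestricted Benchmark

Put
$$N(K,\varepsilon)=\min\{K^{7/8}/\varepsilon,\ K^{6/7}/\varepsilon^{8/7}\}.$$
Result 2 of Seyfried et al. (2025) gives $n^*(\mathcal P(\varepsilon))\le N(K,\varepsilon)\,\mathrm{polylog}(K/\varepsilon)$. For fixed $\varepsilon$, Theorem 1.1 and Appendix A of Canonne et al. (2018) give $n^*(\mathcal P(\varepsilon))=O(K^{6/7})$. We use these two results only to show that our lower bound is sharp.

### 3.2 Lower Bounds

**Theorem 1** *There are absolute constants $c,\varepsilon_0,K_0>0$ such that the following holds for $m\ge2$, $K\ge K_0$ and $0<\varepsilon\le\varepsilon_0$.*

*(i) If $b\ge2^{17}$, then $n^*(\mathcal S(\varepsilon))\ge c\,N(K,\varepsilon)$.*

*(ii) If $b\ge6$, then $n^*(\mathcal S(\varepsilon))\ge c\,N(\lfloor b/2\rfloor^m,\varepsilon)$.*

The alternatives for which a longer truncation is exact form a class between $\mathcal S(\varepsilon)$ and $\mathcal P(\varepsilon)$. So in the setting of (i) the order of truncation does not affect the minimax rate.

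**Corollary 1** *Fix $b\ge2^{17}$ and $0<\varepsilon\le\varepsilon_0$. As $m\to\infty$, uniformly in $k\ge1$, the class of laws in $\mathcal P(\varepsilon)$ with $II(X,Y,Z_T)=0$ for all $|T|>k$ has sample complexity $\Theta(K^{6/7})$.*

The class $\mathcal S(\varepsilon)$ allows high-order interactions between $X$ and $Z$, and between $Y$ and $Z$. The next result shows that the problem stays hard without them.

**Theorem 2** *There are absolute constants $c,\varepsilon_0,K_0>0$ such that for $b\ge20$, $m\ge3$, $K\ge K_0$ and $0<\varepsilon\le\varepsilon_0$,*
$$n^*(\mathcal S^*(\varepsilon))\ge c\,\frac{\lfloor b/2\rfloor^{6m/7}}{m^2\varepsilon}.$$

For fixed $\varepsilon$, the exponent of $K$ in this bound approaches the optimal value $6/7$ as $b$ grows.

**Remark 1** It matters that $H_0$ is unrestricted, as it is in Kubkowski et al. (2021). If the expansion were also known to be exact under $H_0$, one could estimate $I(X;Y)$ and each $I(X;Y\mid Z_i)$ within $\varepsilon/(5m)$ and compare the resulting $SECMI$ with $\varepsilon/2$. This takes $\mathrm{poly}(m,b,1/\varepsilon)$ observations. Exact conditional permutation tests are valid on all of $H_0$ (Łazęcka et al., 2023, Theorem 1), so our bounds apply to them whatever statistic is used.

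**Remark 2** Theorem 1(i) remains true if both hypotheses are restricted to strictly positive laws. This is shown at the end of Appendix C.

## 4. Lack of Power of the Permutation Test for $SECMI$

The bounds above concern the best possible test. The permutation test for $SECMI$ can even be inconsistent when the expansion is exact.

**Proposition 1** *For every $m\ge2$ there is a strictly positive law of binary variables $X,Y,Z_1,\dots,Z_m$ with $II(X,Y,Z_T)=0$ for all $T\neq\emptyset$ and $SECMI=CMI>0$, under which the following holds. For any fixed number of conditional permutations, the probability that every permuted value of $\widehat{SECMI}$ exceeds the observed value tends to one as $n\to\infty$.*

**Proof** The difference $\iota(\frac12,\frac12,r)-\iota(0,0,r)$ is positive at $r=0$ and negative at $r=\frac14$. Choose a zero $r\in(0,\frac14)$. Let the $Z_i$ be independent fair signs and let $W=\prod_iZ_i$. Given $Z$, let $(X,Y)$ have the strictly positive table $Q(W/2,W/2,r)$.

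Given any proper subvector of $Z$, the table is $Q(0,0,r)$. Hence $I(X;Y\mid Z_S)=\iota(0,0,r)$ for every $S$, including $S=[m]$. By (2), all the interaction terms vanish.

After a conditional permutation, the count in cell $(x,y,z)$ is hypergeometric, with mean $n(x,z)n(y,z)/n(z)$ and variance at most $n$. The permuted empirical law thus converges in probability to the law with tables $Q(W/2,W/2,\frac14)$. Under that law the table given any proper subvector of $Z$ is $Q(0,0,\frac14)$. Each permuted statistic therefore tends to $\iota(0,0,\frac14)$, while the observed one tends to the smaller number $\iota(0,0,r)$. ∎

The two limits also show that the p-value tends to one if a normal or chi-square reference law is fitted by moments to the permuted values of $2n\,\widehat{SECMI}$.

## 5. Construction of the Hard Alternatives

### 5.1 Blocks

Let $d=m-1$. A *block* is a finite measure $\mu$ on triples $(X,Y,U)\in\{-1,1\}^2\times[b]^d$, with total mass $|\mu|$. Smaller alphabets are identified with subsets of $[b]$. For a set $D\subseteq[d]$ of deleted coordinates, define
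$$F_\mu(D)=|\mu|\,I(X;Y\mid U_{D^c}),\quad A_\mu(D)=|\mu|\,H(X\mid U_{D^c}),\quad B_\mu(D)=|\mu|\,H(Y\mid U_{D^c}),$$
where the information quantities refer to $\mu/|\mu|$. The block is *null* if $F_\mu(\emptyset)=0$.

In the *parity block*, $U$ consists of independent fair signs and $X=Y=\prod_iU_i$. With unit mass it has $F=A=B=\mathbf 1\{D\ne\emptyset\}$, so it is null.

**Lemma 1** *Let $\mu_1,\dots,\mu_k$ be blocks of total mass $M>0$. Draw $\ell$ with probability $|\mu_\ell|/M$, draw $(X',Y',U)$ from $\mu_\ell/|\mu_\ell|$, and draw independent fair signs $s,s'$.*

*(i) Let $2k\le b$ and put $X=sX'$, $Y=Y'$, $Z=((\ell,s),U)$. If $\sum_\ell F_{\mu_\ell}(D)=J$ for all $D$, the resulting law belongs to $\mathcal S(J/M)$.*

*(ii) Let $4k\le b$ and put $X=sX'$, $Y=s'Y'$, $Z=((\ell,s,s'),U)$. If $\sum_\ell F_{\mu_\ell}(D)=J$ for all $D$, and $\sum_\ell A_{\mu_\ell}(D)$ and $\sum_\ell B_{\mu_\ell}(D)$ are affine in $|D|$, the resulting law belongs to $\mathcal S^*(J/M)$.*

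*Both constructions give a law in $H_0$ whenever all blocks are null.*

**Proof** If $1\notin S$, then $X$ is a fair sign independent of $(Y,Z_S)$. If $1\in S$, then $I(X;Y\mid Z_S)=M^{-1}\sum_\ell F_{\mu_\ell}(D)$, where $D$ indexes the coordinates of $U$ absent from $Z_S$. This gives (1) and the last assertion.

In (ii), $H(X\mid Z_S)$ equals $1$ when $1\notin S$ and is affine in $|S|$ when $1\in S$. It is therefore a polynomial of degree at most two in the indicators $\mathbf 1\{i\in S\}$, and so is $H(Y\mid Z_S)$. Now apply (2). ∎

### 5.2 Random Signals and Their Correction

Fix $L\in\mathbb N$, $\tau>0$, $p\in(0,\frac12]$ and a product table $Q_*$ with all entries at least $1/8$. A *field of type* $i\in\{0,1\}$ is a family $\theta=(\theta_a)_{a\in[L]}$ of iid random measures on $\{-1,1\}^2$. With probability $p$, cell $a$ is *heavy* and $\theta_a=Q_*/\tau$. Otherwise it is *light* and $\theta_a$ is a copy of a random measure $\theta^{(i)}$.

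The light measures are *matched* if $\theta^{(0)}$ is always a multiple of a product table, and the entries of $\theta^{(0)}$ and $\theta^{(1)}$ have the same joint moments up to degree three. Let $J(\theta)$ be the sum over $a$ of $|\theta_a|$ times the mutual information of $\theta_a/|\theta_a|$.

A *design* turns a field into blocks of three kinds.

- The *signal blocks* are obtained by applying a fixed Markov kernel to the field, viewed as a measure on $[L]\times\{-1,1\}^2$. They must be null for fields of type 0.
- The *correcting blocks* are combinations $\sum_j w_j\nu_j$ of fixed probability measures. They must be null for all nonnegative weights. The weights $w_1,w_2,\dots$ are functions of the field.
- The *padding block* has mass one, a uniform table and constant $U$.

The design is *exact* if, for every field of type 1 with nonnegative weights, the blocks satisfy the hypotheses of Lemma 1(i) with $J=J(\theta)$. Put $w_0=J(\theta)$. From now on, expectations and variances of functions of the field refer to type 1, and $\bar w_j=\mathbb Ew_j$.

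**Lemma 2** *There is an absolute constant $c_0>0$ with the following property. Let $\tau=10n$, and let the light measures be matched, with mass at most $\Lambda/\tau$ for some $\Lambda\le1$. Consider an exact design with $\mathbb E\sum_a|\theta_a|\le2$, all $\bar w_j>0$, $\sum_{j\ge1}\bar w_j\le1$ and*
$$\frac{L\Lambda^8}{p}\le c_0,\qquad \sum_{j\ge0}\frac{\operatorname{Var}w_j}{\bar w_j^2}\le c_0,\qquad \tau\sum_{j\ge1}\frac{\operatorname{Var}w_j}{\bar w_j}\le c_0.\tag{4}$$
*Then $n^*(\mathcal S(\bar w_0/500))>n$. If the design is exact with Lemma 1(ii) in place of Lemma 1(i), the same holds for $\mathcal S^*$.*

The first condition in (4) hides the type of the field. The second keeps the weights positive. The third says that the weights fluctuate by less than a sample can resolve, so they can cancel the interactions exactly without being noticed.

For Theorem 1(ii) and Theorem 2, we spend one bit of each coordinate to erase the signal as soon as any coordinate is deleted. For Theorem 1(i) we cannot afford this bit. There we cancel the mean of the signal's profile with linear codes, and the remainder with $2^d-1$ adjustable weights.

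## 6. Conclusions and Future Work

For large fixed alphabets and a small fixed separation, an exact short expansion does not improve the minimax rate of tests that are valid under all of $H_0$. This is a worst-case statement and is compatible with the good simulated power of $SECMI$. It shows that vanishing higher-order interaction informations are not enough to explain that power.

The sharp rate for $b<2^{17}$ remains open, and our minimax bounds do not cover $b\le5$. It is also open whether $\lfloor b/2\rfloor$ can be replaced by $b$ in Theorem 2.

## Appendix A. Proof of Lemma 2

**Step 1: the field.** This step follows Canonne et al. (2018). Observe independent Poisson counts with means $\tau\theta_a(x,y)$. In multi-index notation, under type $i$ the count vector of a cell equals $k\in\mathbb N_0^4$ with probability
$$P_i(k)=\frac1{k!}\Big(pe^{-1}Q_*^k+(1-p)\,\mathbb E\big[e^{-\tau|\theta^{(i)}|}(\tau\theta^{(i)})^k\big]\Big).$$
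For $|k|\le3$, expand the exponential to degree $3-|k|$. The polynomial parts have equal expectations under the two types, and each remainder is at most $\Lambda^4$ in absolute value. For $|k|\ge4$, each expectation is at most $\Lambda^4$. Thus $|P_1(k)-P_0(k)|\le2\Lambda^4/k!$, and
$$\chi^2(P_1,P_0)\le\frac{4e\Lambda^8}{p}\sum_k\frac{8^{|k|}}{k!}=\frac{4e^{33}\Lambda^8}{p}.$$
The cells are independent, so the Kullback–Leibler divergence between the two laws of all the counts is at most $Cc_0$.

**Step 2: the corrections.** Let $\mathcal G$ be the event that $|w_j-\bar w_j|\le\bar w_j/2$ for all $j\ge0$ and $\sum_a|\theta_a|\le200$. For small $c_0$, Chebyshev's and Markov's inequalities give $\mathbb P(\mathcal G)\ge0.98$.

We compare three experiments. Each draws a field, assembles the blocks as in Lemma 1 without normalizing, and observes a Poisson sample with $\tau$ times the assembled measure as its intensity.

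- $E_1$ uses type 1, with weights $w_j$ on $\mathcal G$ and $\bar w_j$ off $\mathcal G$.
- $E'$ uses type 1, with weights $\bar w_j$.
- $E_0$ uses type 0, with weights $\bar w_j$.

The samples in $E'$ and $E_0$ can be generated from the counts of Step 1 by the same randomized map. Their divergence is therefore at most $Cc_0$.

The divergence of $\mathrm{Poi}(\tau w)$ from $\mathrm{Poi}(\tau\bar w)$ is at most $\tau(w-\bar w)^2/\bar w$ nats. Conditioning on the field and using convexity, we see from (4) that the divergence of $E_1$ from $E'$ is at most $c_0$. By Pinsker's inequality, the total variation distance between $E_1$ and $E_0$ is below $0.1$ when $c_0$ is small.

**Step 3: the test.** The total mass is always at least one. In $E_0$ the normalized law belongs to $H_0$. In $E_1$, on $\mathcal G$, the total mass is at most $203$ and $J\ge\bar w_0/2$. The normalized law then has $CMI\ge\bar w_0/406$ and belongs to the stated class.

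Suppose that a test on $n$ observations has the required error probabilities. Order the Poisson sample at random and apply the test to its first $n$ points, accepting if there are fewer than $n$. The latter has probability at most $\exp(n-10n(1-e^{-1}))<0.01$. This procedure rejects with probability at most $1/3$ in $E_0$, and at least $0.98\cdot0.99\cdot\frac23>0.64$ in $E_1$. This contradicts Step 2. ∎

## Appendix B. Proof of Theorem 1(ii)

**The field.** Both parts of Theorem 1 use the following field. Put $\eta=8500\varepsilon$ and choose $\varepsilon_0$ so that $\eta\le1$. Let $Q_*=Q(0,0,0)$ and $p=\min\{\tau/L,\frac12\}$. The light measures are $(\eta/L)\,Q(\alpha,\beta,0)$, where

- for type 0, $(\alpha,\beta)$ is uniform on the four points $(\pm2^{-1/2},0)$ and $(0,\pm2^{-1/2})$;
- for type 1, $\alpha$ and $\beta$ are independent and uniform on $\{-\frac12,\frac12\}$.

For both types $\mathbb E\alpha^2=\mathbb E\beta^2=\frac14$, $\mathbb E\alpha\beta=0$, and all moments of odd total degree vanish. For type 0 we have $\alpha\beta=0$. The light measures are therefore matched.

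Each light table of type 1 has entries $\frac12,\frac14,\frac14,0$ and mutual information $0.1225\ldots$. Since the number of light cells is binomial,
$$\eta/17\le\mathbb EJ\le\eta/8,\qquad\operatorname{Var}J\le\eta^2/L.\tag{5}$$
In particular $\bar w_0/500\ge\varepsilon$. The expected mass of the field is at most $\eta+pL/\tau\le2$.

Take $n=\lfloor c_1N(L,\eta)/10\rfloor$ and $\tau=10n$. We first choose the absolute constant $c_1$ small, and then $K_0$ large. With $\Lambda=\tau\eta/L$,
$$\Lambda\le c_1L^{-1/8},\qquad \frac{L\Lambda^8}{p}=\max\Big\{\frac{\tau^7\eta^8}{L^6},\frac{2\tau^8\eta^8}{L^7}\Big\}\le2c_1^7.\tag{6}$$
This gives the first condition in (4).

**The design.** Let $h=\lfloor b/2\rfloor$. Index the cells by $a=(a_0,\dots,a_d)\in[h-2]\times[h]^d$, so that $L\ge h^m/3$. Draw independent fair signs $W_1,\dots,W_d$ and put $W=\prod_iW_i$. The kernel sends $(a,x,y)$ to signal block $a_0$, at the point
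$$(X,Y)=(Wx,Wy),\qquad U_i=(a_i,W_i).\tag{7}$$
Given $a$ and all the signs, a cell with table $Q(\alpha,\beta,r)$ yields $Q(W\alpha,W\beta,r)$, which has the same mutual information. If any sign is deleted, it yields $Q(0,0,r)$.

Here $r=0$ in every cell, so the signal blocks have total profile $F(D)=J\,\mathbf 1\{D=\emptyset\}$. A parity block of weight $w_1=J$ makes the design exact. Including the padding, there are $h$ blocks.

By (5) and (6), the last two quantities in (4) are at most $C/L$ and $17c_1$. Lemma 2 gives $n^*(\mathcal S(\varepsilon))\ge c_1N(L,\eta)/10\ge cN(h^m,\varepsilon)$. ∎

## Appendix C. Proof of Theorem 1(i)

A *scheme* is a random pair $(V,U)$ in which each of $U_1,\dots,U_d$ takes at most $2^{14}$ values and the sign $V$ is a function of $U$. Its *profile* is $\varphi(D)=H(V\mid U_{D^c})$. A scheme gives two null blocks of unit mass.

- The *plus block* has $X=Y=V$, so $F=\varphi$.
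- The *minus block* appends an independent fair sign $W_i$ to each $U_i$, and has $X=W$ and $Y=WV$, where $W=\prod_iW_i$. If $D\ne\emptyset$, then $W$ is independent of $V$ and the retained coordinates jointly. Hence $F=\mathbf 1\{D\ne\emptyset\}-\varphi$.

The next lemma approximates a rapidly decaying function of $|D|$ with exponentially small error.

**Lemma 3** *For $f\in\mathbb R^d$ put $\|f\|=\sum_{j=1}^d16^j|f(j)|$. There are schemes with profiles $\varphi^+,\varphi^-$ and a number $0\le\gamma\le\|f\|/8$ such that*
$$\big|f(|D|)-\gamma(\varphi^+(D)-\varphi^-(D))\big|\le2\|f\|\,4^{-d}\qquad\text{for all }D\neq\emptyset.$$

**Proof** We may assume $f\ne0$. Let $q=256$ and let $\chi$ be a nontrivial additive character of $\mathbb F_q$; its values are $\pm1$. For $G\in\mathbb F_q^{k\times d}$ and $g\in\mathbb F_q^d$, let $\xi$ be uniform on $\ker G$ and let $V=\chi(g\cdot\xi)$. Put
$$N_D=\{v\in\ker G:\operatorname{supp}v\subseteq D\}.$$
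Given $\xi_{D^c}$, the vector $\xi$ is uniform on a coset of $N_D$. The profile $\varphi_{G,g}(D)$ of $(V,\xi)$ is therefore $0$ if $g$ is orthogonal to $N_D$, and $1$ otherwise.

For uniformly random $G$ and $g$, the mean profile $1-\mathbb E|N_D|^{-1}$ depends only on $k$ and $j=|D|$. Call it $\psi_k(j)$. Then
$$1-\psi_k(j)\le q^{k-j}\quad(j>k),\qquad \psi_k(j)\le2q^{j-1-k}\quad(j\le k).\tag{8}$$
The first bound holds because $\dim N_D\ge j-k$. For the second, there are at most $2q^{j-1}$ one-dimensional subspaces supported on $D$, and each lies in $\ker G$ with probability $q^{-k}$.

Define $\Gamma_{jk}=\psi_{k-1}(j)-\psi_k(j)$ for $1\le j,k\le d$. By (8),
$$|\Gamma_{jk}-\mathbf 1\{j=k\}|\le3q^{-\max\{1,|j-k|\}}.$$
With respect to $\|\cdot\|$, the operator norm of $\Gamma-\mathrm{Id}$ is at most $3(\frac1{256}+\frac1{15}+\frac1{4095})<\frac12$. So $f=\Gamma z$ for some $z$ with $\|z\|\le2\|f\|$. Put $\gamma=\sum_k|z_k|\le\|f\|/8$.

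We define two laws $\pi^+,\pi^-$ of $(G,g)$. Choose $k$ with probability $|z_k|/\gamma$. For $\pi^+$, draw a uniform pair in which $G$ has $k-1$ rows if $z_k>0$ and $k$ rows otherwise. For $\pi^-$, reverse this rule. Let $\bar\varphi^\pm$ be the mean profiles under these laws. Then, for $j=|D|\ge1$,
$$f(j)=\gamma(\bar\varphi^+(D)-\bar\varphi^-(D)),\qquad \gamma(1-\bar\varphi^\pm(D))\le\sum_k|z_k|\min\{1,q^{k-j}\}\le2\|f\|16^{-j}.\tag{9}$$

It remains to replace each mixture by a single scheme. By Carathéodory's theorem in $\mathbb R^{2^d-1}$, each $\bar\varphi^\pm$ is a convex combination of at most $2^d$ profiles $\varphi_{G,g}$. Label these pairs by words of $[64]^d$ at pairwise Hamming distance greater than $d/2$. A ball of radius $d/2$ contains at most $2^d64^{d/2}=16^d$ words, so a greedy choice supplies at least $4^d$ labels.

Draw a pair according to the convex combination, and then draw $(V,\xi)$. Let $U_i$ consist of $\xi_i$ and the $i$th letter of the label. This is a scheme with $256\cdot64=2^{14}$ symbols. Denote its profile by $\varphi^\pm$.

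If $|D|\le d/2$, the retained coordinates identify the pair, so $\varphi^\pm(D)=\bar\varphi^\pm(D)$. If $|D|>d/2$, then $\bar\varphi^\pm(D)\le\varphi^\pm(D)\le1$, because conditioning on the pair cannot increase entropy. By (9), both numbers $\gamma(\varphi^\pm(D)-\bar\varphi^\pm(D))$ then lie in $[0,2\|f\|4^{-d}]$. The claim follows. ∎

We now prove the theorem, using the field of Appendix B.

**Step 1: the signal.** Index the cells by $(a_0,u)\in[\lfloor b/2\rfloor-6]\times[b]^d$, so that $L\ge K/3\ge b^d$. Signal block $a_0$ gives mass $\theta_{(a_0,u)}(x,y)$ to the point $(x,y,u)$. Let $F$ be the total profile of these blocks. Then $F(\emptyset)=J$.

For $|D|=j$, $F(D)$ is a sum of $Lb^{-j}$ iid terms, one for each group of $b^j$ merged cells. Since $\Lambda\le1$, heavy cells weigh at least as much as light ones. A group thus has mass $M\ge b^j\eta/L$. Its table is $Q(\alpha,\beta,0)$ with
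$$\alpha=\frac{\eta\sigma}{2LM},\qquad\beta=\frac{\eta\sigma'}{2LM}.$$
Given the set of heavy cells, $\sigma$ and $\sigma'$ are independent sums of at most $b^j$ independent fair signs. Their second moments are at most $b^j$ and their fourth moments at most $3b^{2j}$.

As $|\alpha|,|\beta|\le\frac12$, (3) bounds the contribution of the group by
$$3M\alpha^2\beta^2\le\frac3{16}\,\frac\eta L\,b^{-3j}\sigma^2\sigma'^2 .$$
Consequently
$$0\le f(j):=\mathbb EF(D)\le\eta b^{-2j},\qquad\operatorname{Var}F(D)\le\eta^2b^{-3j}/L.\tag{10}$$

**Step 2: the remainder.** Apply Lemma 3 to $f$, noting that $\|f\|\le32\eta/b^2\le2^{-29}\eta$. Put $\rho(\emptyset)=0$ and, for nonempty $D$ and $R$,
$$\rho(D)=F(D)-\gamma(\varphi^+(D)-\varphi^-(D)),\qquad\delta_R=\sum_{D\subseteq R}(-1)^{|R\setminus D|}\rho(D).$$
Möbius inversion gives $\rho(D)=\sum_{R\subseteq D}\delta_R$, where $R$ always ranges over nonempty sets.

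Let $\omega=2^{-d}\eta/100$ and $\omega_\Sigma=(2^d-1)\omega$. Lemma 3, (10) and the triangle inequality for standard deviations yield
$$|\mathbb E\delta_R|\le2^{1-d}\|f\|\le\frac\omega2,\qquad\operatorname{Var}\delta_R\le(1+b^{-3/2})^{2d}\,\frac{\eta^2}L\le1.01^d\,\frac{\eta^2}L.\tag{11}$$

**Step 3: exact cancellation.** In an *erasure scheme*, we draw a nonempty set $R\subseteq[d]$ and an independent fair sign $V$. We put $U_i=V$ for $i\in R$ and $U_i=0$ otherwise. The retained coordinates determine $V$ unless they are all zero, in which case $V$ is fair. The profile is therefore $\mathbb P(R\subseteq D)$, which is linear in the law of $R$.

We use five correcting blocks, omitting the first two if $\gamma=0$.

| Block | Weight | Profile at $D\ne\emptyset$ |
|---|---|---|
| minus block of $\varphi^+$ | $\gamma$ | $\gamma-\gamma\varphi^+(D)$ |
| plus block of $\varphi^-$ | $\gamma$ | $\gamma\varphi^-(D)$ |
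| plus erasure block | $\omega-\delta_R$ on each $R$ | $\sum_{R\subseteq D}\omega-\rho(D)$ |
| minus erasure block | $\omega$ on each $R$ | $\omega_\Sigma-\sum_{R\subseteq D}\omega$ |
| parity block | $\kappa=J-\gamma-\omega_\Sigma$ | $\kappa$ |

All five are null for any nonnegative weights, and the last column sums to $J-F(D)$. The design is therefore exact. Including the signal and the padding, it has at most $\lfloor b/2\rfloor$ blocks.

**Step 4: the conditions of Lemma 2.** The only random weights are $\omega-\delta_R$ and $\kappa$. By (5) and (11), their means are at least $\omega/2$ and $\eta/25$ respectively. The total mean weight is at most $\eta\le1$. Moreover,
$$\sum_{j\ge0}\frac{\operatorname{Var}w_j}{\bar w_j^2}\le\frac{C\,8.08^d}{L}\le\frac C{\sqrt L},\qquad \tau\sum_{j\ge1}\frac{\operatorname{Var}w_j}{\bar w_j}\le C\,4.04^d\Lambda\le Cc_1.$$
The last inequality uses (6) and $L^{1/8}\ge2^{17d/8}>4.04^d$. Hence (4) holds, and Lemma 2 gives $n^*(\mathcal S(\varepsilon))\ge c_1N(L,\eta)/10\ge cN(K,\varepsilon)$. ∎

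**Proof of Remark 2.** Fix a field in $\mathcal G$, and vary the positive weights of the plus erasure block in a small closed ball around their chosen values. For the assembled measure, of mass $M$, consider the $2^d-1$ numbers
$$M\,[I(X;Y\mid Z_S)-I(X;Y\mid Z)],\qquad 1\in S\ne[m].$$
By Step 3 and Möbius inversion, they form an invertible affine function of these weights, which vanishes at the centre of the ball.

Add a uniform measure of mass $\zeta$ on $\{-1,1\}^2\times[b]^m$. Symmetry in $X$ preserves $I(X;Y\mid Z_S)=0$ for $1\notin S$. As $\zeta\to0$, the function above changes by $o(1)$ uniformly on the ball. Brouwer's fixed point theorem thus gives a zero at distance $o(1)$ from the centre.

Each alternative used in the proof is therefore a limit of strictly positive laws satisfying (1). These eventually belong to $\mathcal S(\varepsilon)$, because the limit has $CMI\ge\bar w_0/406>\varepsilon$. Every law in $H_0$ is also a limit of strictly positive laws in $H_0$. Since rejection probabilities are continuous in the law, the bound persists. ∎

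## Appendix D. Proof of Theorem 2

We now also need the total profiles $A$ and $B$ to be affine. Correcting them costs about $m$ times the information that the signal cells carry about $X$ and $Y$. We make this information of order $\varepsilon/m$ by giving the light cells unequal masses.

**Step 1: the field.** Put $r=1/20$, $t=1/m$, $\iota_r=\iota(0,0,r)$ and $\eta=1000\varepsilon/\iota_r$. Choose $\varepsilon_0$ so that $\eta\le1/10$. Index the cells by $[\lfloor b/4\rfloor-4]\times[h]^d$ with $h=\lfloor b/2\rfloor$, so that $L\ge h^m/11$. Set
$$n=\Big\lfloor\frac{c_1L^{6/7}}{10m^2\eta}\Big\rfloor,\qquad\tau=10n,\qquad p=\frac{c_1\tau\eta t^2}{L},\qquad Q_*=Q(\sqrt r,\sqrt r,r).$$
The table $Q_*$ is a product table with entries above $1/8$. As before, we choose $c_1$ small and then $K_0$ large. This ensures $p\le\frac12$ and $\tau\eta\ge1$.

The light measures are $\frac{\eta M}{tL}\,Q(\alpha,\alpha,r)$. Here $M$ takes the values $t,1,2$ with probabilities proportional to $1,\,t^2/2,\,t^2/2$, and $\alpha$ has an independent fair sign. For type 0, let $\alpha^2=r$. For type 1, let $\alpha^2=r(1+z_M)$, where
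$$z_t=-1,\qquad z_1=4-2t,\qquad z_2=-(1-t)/2.$$
Since $|\alpha|\le\frac12$, these are probability tables.

The entries of a light measure are linear in $M$ and $M\alpha$. Moments that are odd in $\alpha$ vanish, and substitution gives $\mathbb E[M^2z_M]=\mathbb E[M^3z_M]=0$. The light measures are therefore matched. With $\Lambda=2\tau\eta m/L\le1$,
$$\frac{L\Lambda^8}p\le\frac{C(\tau\eta)^7m^{10}}{c_1L^6}\le Cc_1^6.$$

**Step 2: the design.** Use the kernel (7). All cells have the same $r$, so deleting any coordinate leaves the table $Q(0,0,r)$. Write $|\theta|=\sum_a|\theta_a|$. The total profiles of the signal blocks are
$$F(D)=J-\kappa\,\mathbf 1\{D\neq\emptyset\},\qquad A(D)=B(D)=|\theta|-\lambda\,\mathbf 1\{D=\emptyset\}.$$
Here $\kappa=J-\iota_r|\theta|$ and $\lambda=\sum_a|\theta_a|(1-H_a)\ge0$, where $H_a$ is the entropy of either margin of cell $a$.

Add a parity block of weight $\kappa$. The total $F$ becomes the constant $J$. The totals $A$ and $B$ each become a constant minus $(\lambda+\kappa)\mathbf 1\{D=\emptyset\}$.

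We remove this term with a scheme on seven symbols. Draw $i$ uniformly from $\{2,\dots,d\}$, draw independent fair signs $V_1,\dots,V_{i-1}$, and let $V$ be their product. For $l<i$, coordinate $l$ holds $V_l$, and coordinate $i-1$ is also marked "last". Coordinate $i$ holds $V$, marked "clear". The remaining coordinates are blank.

The retained coordinates determine $V$ if they include the one marked "clear", or if they include the one marked "last" and all its predecessors. Whether this happens can be read off from the retained coordinates. If it does not happen, $V$ is fair even given $i$. This occurs exactly when $i\in D$ and $i\ne\min D$. The profile is therefore
$$\frac{|D|-1+\mathbf 1\{D=\emptyset\}}{d-1}.$$

Add a block of weight $(d-1)(\lambda+\kappa)$ in which $X=V$ and $Y$ is an independent fair sign. Add another with the roles of $X$ and $Y$ exchanged. Both have $F\equiv0$, and they make the totals $A$ and $B$ affine in $|D|$. Including the padding, there are $\lfloor b/4\rfloor$ blocks. The design is thus exact in the sense of Lemma 1(ii).

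**Step 3: the conditions of Lemma 2.** Light cells with $M=t$ have $\alpha=0$ and contribute nothing to $\kappa$ or $\lambda$. By (3), $\iota_r\ln2\le r^2$, while a light table with $M=1$ has mutual information at least $9r^2/(2\ln2)$. The expected contribution of the light cells to $\kappa$ is therefore at least
$$(1-p)\,\frac\eta t\cdot\frac{t^2}{2(1+t^2)}\cdot\frac{(\frac92-1-2)\,r^2}{\ln2}\ \ge\ c\,\eta t.$$
The heavy cells have expected total mass $c_1\eta t^2$. So, for small $c_1$,
$$c\,\eta t\le\mathbb E\kappa\le2\eta t,\qquad0\le\mathbb E\lambda\le2\eta t,\qquad\eta/2\le\mathbb E|\theta|\le2\eta.$$
It follows that $\mathbb EJ\ge\iota_r\eta/2=500\varepsilon$, and that the total mean weight is at most $10\eta\le1$.

Each of $J,\kappa,\lambda$ is a sum of independent terms bounded in absolute value by $|\theta_a|$. Its variance is thus at most
$$\sum_a\mathbb E|\theta_a|^2\le\frac{4\eta^2}L+\frac{c_1\eta t^2}\tau.$$
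Hence
$$\sum_{j\ge0}\frac{\operatorname{Var}w_j}{\bar w_j^2}\le C\Big(\frac{m^2}L+\frac{c_1}{\tau\eta}\Big),\qquad\tau\sum_{j\ge1}\frac{\operatorname{Var}w_j}{\bar w_j}\le C\Big(\frac{\tau\eta m^2}L+c_1\Big)\le Cc_1.$$
For small $c_1$ and large $K_0$, all three conditions in (4) hold. Lemma 2 gives
$$n^*(\mathcal S^*(\varepsilon))\ge\frac{c_1L^{6/7}}{10m^2\eta}\ge c\,\frac{h^{6m/7}}{m^2\varepsilon}.\qquad∎$$
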